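# Compressed Hypothesis Testing: Error Exponents by Repeating One Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Xu and Lai characterized the error exponent for locating $k$ anomalous random variables among $n$ from mixed observations. For predetermined sensing vectors, the exponent is the smallest outer conditional Chernoff information $E$ between two hypotheses, and $O(k\log(n)/E)$ measurements suffice. We give a short, self-contained proof, which also covers fixed and random sensing vectors. The simplification lies in the converse. It rests on one observation: if repeating a single measurement changes the decision, then one of the two decisions is wrong. The argument uses the intermediate value theorem, a union bound and the arithmetic–geometric mean inequality. It needs no types, derivatives, moments, concentration inequalities or limit theorems. It also gives a finite-sample result for arbitrary distributions: with $m$ fixed or random measurements, the best error probability lies between $e^{-(m+1)E}/(4m)$ and $\binom nk e^{-mE}$.

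## I. Introduction

In applications such as network tomography and spectrum sensing, a few of many random sources behave abnormally, and each measurement returns a mixture of several sources. Cho, Xu and Lai [1] called the problem of locating the abnormal sources *compressed hypothesis testing*. Their main theorem [1, Theorem III.5] concerns sensing vectors that vary over time in a predetermined way. It bounds the number of measurements in terms of the *outer conditional Chernoff information*, and gives a second formula for that quantity. Its proof also shows that this quantity is the exact error exponent, as recorded in [1, Lemma VI.1]. Exactness is what allows mixed and separate observations to be compared, so we treat it as part of the theorem.

The proof in [1] follows [2, Chapter 11]. It uses the Neyman–Pearson lemma, Sanov's theorem and Lagrange multipliers, and it is written out for a discrete alphabet and two equally frequent sensing vectors. The closest earlier result is due to Nitinawarat, Atia and Veeravalli [3, Theorem 1]. They obtained the same exponent for open-loop controlled sensing, assuming that the log-likelihood ratios have finite second moments. The i.i.d. case goes back to Chernoff [4]; see [5] for more than two hypotheses.

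The upper bound on the error probability has a classical one-line proof [4], [6], so the difficulty is in the lower bound. The simplest earlier proof that we know is the change of measure of Shannon, Gallager and Berlekamp [7, Theorem 5]. For two hypotheses $P$ and $Q$, it has four steps:

1. Differentiate $\log\int P^\lambda Q^{1-\lambda}$ to find the mean and variance of $\log(P/Q)$ under the tilted density, which is proportional to $P^\lambda Q^{1-\lambda}$.
2. Obtain a typical set from Chebyshev's inequality.
3. Compare the tilted density with $P$ and $Q$ on that set.
4. Choose $\lambda$ to make the mean zero, with a limiting argument when no such $\lambda$ exists.

Alternatively, one can go through Cramér's theorem, whose short proof by Cerf and Petit [8] uses truncation, subadditivity and convex duality. Zhou and Li [9] refined the change of measure to obtain bounds that match up to constants under a third-moment condition.

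Our contribution has two parts. First, we remove the analysis of the log-likelihood ratio from the converse. We keep the tilted density, but choose $\lambda$ so that *the decoder's decision is a fair coin*. Redrawing one suitable measurement then reverses the decision with probability at least $1/(4m)$, and every reversal contains an error. Second, the resulting bound holds for every $m$, involves only Chernoff informations, and requires no assumption on supports or moments. We know of no earlier appearance of this argument or this bound.

The individual tools are not new. Changing one coordinate at a time is the hybrid argument [10], and the estimate it yields here is also a case of the Efron–Stein inequality [11]. Studying influential coordinates at the parameter where an event has probability $1/2$ is familiar from threshold phenomena [12]. Our upper bound is the classical one. To identify the two formulas for the exponent, we average the known variational formula for Rényi divergence (see [13]), which we reprove in one line.

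Section II sets up the model. Section III contains the whole proof. Section IV gives two examples, and Section V concludes.

**Notations:** Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. Densities are taken with respect to any common $\sigma$-finite measure, so they may be discrete or continuous. A density and its probability measure share a symbol. For $x,y\ge0$ and $\lambda\in[0,1]$, we set $x^\lambda y^{1-\lambda}=0$ whenever $xy=0$, including at $\lambda=0,1$. Then

$$\min(x,y)\le x^\lambda y^{1-\lambda}\le\lambda x+(1-\lambda)y. \tag{I.1}$$

For densities $p,q$ and a measurable set $\Omega$, the integral $\int_\Omega p^\lambda q^{1-\lambda}$ is continuous in $\lambda\in[0,1]$, because the integrand is continuous in $\lambda$ and dominated by $p+q$. The Chernoff information is

$$C(p,q)=-\min_{0\le\lambda\le1}\log\int p^\lambda q^{1-\lambda}\in[0,\infty].$$

Our convention at $\lambda=0,1$ does not change its usual value.

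## II. Mathematical Models

We use the model of [1]. Among independent random variables $X_1,\dots,X_n$, exactly $k$ have a known distribution $f_2$, and the others have a known distribution $f_1$. The $l=\binom nk\ge 2$ possible anomalous sets are the hypotheses $H_1,\dots,H_l$. The measurements are

$$Y^j=\langle\boldsymbol a^j,\boldsymbol X^j\rangle,\qquad 1\le j\le m,$$

where the $\boldsymbol X^j$ are independent copies of $[X_1,\dots,X_n]^T$. The decoder knows the sensing vectors $\boldsymbol a^j$. We write $p_v(y|\boldsymbol a)$ for the density of a measurement under $H_v$ with sensing vector $\boldsymbol a$. There are three types of measurements.

| Type | Sensing vectors | Density $p_{v,j}$ of the $j$-th observation |
|---|---|---|
| Fixed time-invariant | All equal to $\boldsymbol a$ | $p_v(y\vert\boldsymbol a)$ |
| Random time-varying | I.i.d. from $p_{\boldsymbol A}$, independent of the $\boldsymbol X^j$, and observed with $Y^j$ | $p_{\boldsymbol A}(\boldsymbol a)\,p_v(y\vert\boldsymbol a)$ |
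| Deterministic time-varying | Predetermined, with each $\boldsymbol a$ used exactly $m\,p_{\boldsymbol A}(\boldsymbol a)$ times | $p_v(y\vert\boldsymbol a^j)$ |

In each case, the data have the product density $P_v=\prod_{j=1}^m p_{v,j}$ under $H_v$. The error probability of a decision function $\phi$ is

$$\mathbb P_{err}=\max_v P_v(\phi\ne v).$$

The error probability under the uniform prior lies between $\mathbb P_{err}/l$ and $\mathbb P_{err}$, so it has the same exponent.

Two algorithms are analyzed in [1] for each type of measurement.

- *Maximum likelihood* returns a hypothesis of largest likelihood.
- *Pairwise testing* runs a likelihood ratio test on every pair of hypotheses. It returns the hypothesis that wins all of its tests, and fails if there is none.

In [1], the pairwise thresholds are chosen to attain the best exponent. We use threshold one, which the results below show to be such a choice. Ties may be broken arbitrarily.

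## III. Compressed Hypothesis Testing

### A. Independent Observations

One lemma handles all three types of measurements.

**Lemma III.1.** *Let $P_v=\prod_{j=1}^m p_{v,j}$, $1\le v\le l$, be any product densities, and let*

$$E=\frac1m\min_{v\ne w}C(P_v,P_w).$$

*For a pair $(v,w)$ attaining this minimum, let $c=\max_j C(p_{v,j},p_{w,j})$. Then both algorithms satisfy*

$$\mathbb P_{err}\le(l-1)\,e^{-mE}, \tag{III.1}$$

*and every decision function satisfies*

$$\mathbb P_{err}\ge\frac1{4m}\,e^{-mE-c}. \tag{III.2}$$

*Proof.* Under any hypothesis $H_v$, either algorithm can err only if $P_v\le P_w$ at the observed data for some $w\ne v$. By the left inequality in (I.1), this has probability at most

$$\sum_{w\ne v}\int\min(P_v,P_w)\le\sum_{w\ne v}e^{-C(P_v,P_w)}\le(l-1)e^{-mE}.$$

For (III.2), we may assume $E<\infty$. Write $P=\prod_jp_j$ and $Q=\prod_jq_j$ for the minimizing pair $P_v,P_w$, and let $\Omega=\{\phi=v\}$. Then $P(\Omega^c)\le\mathbb P_{err}$ and $Q(\Omega)\le\mathbb P_{err}$. Put

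$$z_j(\lambda)=\int p_j^\lambda q_j^{1-\lambda}\ge e^{-c},\qquad Z(\lambda)=\prod_jz_j(\lambda)\ge e^{-mE},\qquad R_\lambda=\frac{P^\lambda Q^{1-\lambda}}{Z(\lambda)}.$$

Thus $R_\lambda$ is the product of the densities $r_j=p_j^\lambda q_j^{1-\lambda}/z_j(\lambda)$.

*Step 1: make the decision a fair coin.* If $R_0(\Omega)>1/2$, then $Q(\Omega)\ge Z(0)/2$. If $R_1(\Omega)<1/2$, then $P(\Omega^c)\ge Z(1)/2$. Either inequality gives (III.2). Otherwise, by continuity, we can fix $\lambda$ with $R_\lambda(\Omega)=1/2$.

*Step 2: find a measurement that reverses the decision.* Draw a vector from $R_\lambda$, and redraw its coordinates one at a time, independently, from $r_1,\dots,r_m$. Every vector along the way has density $R_\lambda$, and the last is independent of the first. So with probability $1/4$, the sequence starts in $\Omega$ and ends outside it. By the union bound, there is a $j$ such that the $j$-th redraw moves the vector from $\Omega$ to $\Omega^c$ with probability at least $1/(4m)$. That is, $(R_\lambda\times r_j)(F)\ge1/(4m)$, where

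$$F=\{(\boldsymbol u,t):\ \boldsymbol u\in\Omega,\ \ (u_1,\dots,u_{j-1},t,u_{j+1},\dots,u_m)\notin\Omega\}.$$

*Step 3: a reversal contains an error.* Under $Q\times q_j$, the original vector has density $Q$, so $(Q\times q_j)(F)\le Q(\Omega)$. Under $P\times p_j$, the modified vector has density $P$, so $(P\times p_j)(F)\le P(\Omega^c)$. Step 2 and the right inequality in (I.1) now give

$$\frac{Z(\lambda)z_j(\lambda)}{4m}\le\int_F(P\times p_j)^\lambda(Q\times q_j)^{1-\lambda}\le\lambda P(\Omega^c)+(1-\lambda)Q(\Omega)\le\mathbb P_{err}.$$

The left side is at least $e^{-mE-c}/(4m)$. ∎

It remains to read off $E$ for each type of measurement. For a pair $H_v,H_w$, write

$$z_{\boldsymbol a}(\lambda)=\int p_v^\lambda(y|\boldsymbol a)\,p_w^{1-\lambda}(y|\boldsymbol a)\,dy.$$

### B. Fixed Time-Invariant and Random Time-Varying Measurements

**Definition III.2 (Inner conditional Chernoff information [1]).** $IC_{vw}$ is the Chernoff information between the joint densities $p_{\boldsymbol A}(\boldsymbol a)p_v(y|\boldsymbol a)$ and $p_{\boldsymbol A}(\boldsymbol a)p_w(y|\boldsymbol a)$.

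Fixed measurements are the case in which $p_{\boldsymbol A}$ is a point mass. Then $IC_{vw}$ is the ordinary Chernoff information of one measurement. The next theorem therefore contains [1, Theorems III.1 and III.3].

**Theorem III.3.** *For fixed or random measurements,*

$$IC_{vw}=-\min_{0\le\lambda\le1}\log\mathbb E_{\boldsymbol A}\,z_{\boldsymbol A}(\lambda).$$

*Let $E=\min_{v\ne w}IC_{vw}$. Both algorithms satisfy (III.1), so $m\ge2k\log(n)/E$ measurements give $\mathbb P_{err}\le n^{-k}$. Every decision function satisfies $\mathbb P_{err}\ge e^{-(m+1)E}/(4m)$.*

*Proof.* The formula follows from $p_{\boldsymbol A}^\lambda p_{\boldsymbol A}^{1-\lambda}=p_{\boldsymbol A}$. Since the observations are i.i.d., $C(P_v,P_w)=m\,IC_{vw}$. Apply Lemma III.1, with $c=E$ and $l\le n^k$. ∎

### C. Deterministic Time-Varying Measurements

**Definition III.4 (Outer conditional Chernoff information [1]).** Let $r_\lambda(y|\boldsymbol a)=p_v^\lambda(y|\boldsymbol a)\,p_w^{1-\lambda}(y|\boldsymbol a)/z_{\boldsymbol a}(\lambda)$. Then

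$$OC_{vw}=\mathbb E_{\boldsymbol A}D\big(r_\lambda(\cdot|\boldsymbol A)\,\|\,p_v(\cdot|\boldsymbol A)\big)=\mathbb E_{\boldsymbol A}D\big(r_\lambda(\cdot|\boldsymbol A)\,\|\,p_w(\cdot|\boldsymbol A)\big),$$

where $\lambda\in[0,1]$ is a *balancing value*, meaning one at which the two averages agree.

This definition presupposes a balancing value. One exists when the two hypotheses give the same supports (see the Appendix). When none exists, we define $OC_{vw}$ by (III.3) below, so that the main theorem covers this case too.

**Theorem III.5.** *Consider deterministic time-varying measurements, and let $E=\min_{v\ne w}OC_{vw}$.*

*(a) For every pair of hypotheses,*

$$OC_{vw}=-\min_{0\le s\le1}\mathbb E_{\boldsymbol A}\log z_{\boldsymbol A}(s). \tag{III.3}$$

*(b) Both algorithms satisfy $\mathbb P_{err}\le\binom nke^{-mE}$. Hence $\mathbb P_{err}\le\epsilon$ whenever $m\ge(k\log n+\log(1/\epsilon))/E$. In particular, $O(k\log(n)/E)$ measurements identify the anomalous random variables with probability at least $1-n^{-k}$.*

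*(c) Fix $n$, $k$ and $p_{\boldsymbol A}$, and let $m\to\infty$ through values for which all $m\,p_{\boldsymbol A}(\boldsymbol a)$ are integers. Then $-\frac1m\log\mathbb P_{err}\to E$ for both algorithms, and no sequence of decision functions has a larger exponent.*

*Proof.* (a) Let $\lambda$ be a balancing value. Fix $\boldsymbol a$ and omit it from the densities. For $s\in[0,1]$, Jensen's inequality gives

$$-\log z_{\boldsymbol a}(s)=-\log\int_{r_\lambda>0}r_\lambda\,\frac{p_v^sp_w^{1-s}}{r_\lambda}\le sD(r_\lambda\|p_v)+(1-s)D(r_\lambda\|p_w).$$

Equality holds at $s=\lambda$, where the fraction is constant. After averaging over $\boldsymbol A$, the right side equals $OC_{vw}$ for every $s$. This proves (III.3).

(b) By independence,

$$\log\int P_v^sP_w^{1-s}=\sum_{j=1}^m\log z_{\boldsymbol a^j}(s)=m\,\mathbb E_{\boldsymbol A}\log z_{\boldsymbol A}(s).$$

So $C(P_v,P_w)=m\,OC_{vw}$ by (a). Apply (III.1), with $l\le n^k$.

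(c) If $E=\infty$, both algorithms have error probability zero by (b). Otherwise, fix a minimizing pair. Its constant $c$ in Lemma III.1 is finite, since $z_j(\lambda)\ge Z(\lambda)\ge e^{-mE}$. It does not depend on $m$, since it is a maximum over the support of $p_{\boldsymbol A}$. Take logarithms in (III.1) and (III.2), and divide by $m$. ∎

Part (b) holds at every sample size, including $m<n$. It therefore also gives the undersampling bound of [1, Theorem IV.2].

## IV. Examples

### A. Example 1: the extra measurement is necessary

Let $n=2$, $k=1$ and $\boldsymbol a=[1,0]^T$. Let $f_1$ and $f_2$ be Bernoulli with parameters $\delta<1/2$ and $1-\delta$. Then $e^{-E}=2\sqrt{\delta(1-\delta)}$. For fixed odd $m$ and $\delta\to0$, majority voting has

$$\mathbb P_{err}\sim\binom m{(m+1)/2}\delta^{(m+1)/2}\sim2^{-(m+1)}\binom m{(m+1)/2}e^{-(m+1)E}.$$

So $m+1$ in Theorem III.3 cannot be replaced by a smaller number, even if $1/(4m)$ is replaced by another positive function of $m$. For $m=1$, the lower bound is $\delta(1-\delta)$ and the error probability is $\delta$. Hence the constant $1/4$ cannot be increased either.

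### B. Example 2: one Gaussian random variable with a shifted mean

Let $k=1$, and let $f_1,f_2$ be Gaussian with variance $\sigma^2$ and means differing by $\Delta$. Scale the sensing vectors to unit length. Then

$$-\log z_{\boldsymbol a}(\lambda)=\lambda(1-\lambda)\frac{\Delta^2(a_v-a_w)^2}{2\sigma^2},\qquad OC_{vw}=\frac{\Delta^2}{8\sigma^2}\,\mathbb E_{\boldsymbol A}(A_v-A_w)^2.$$

As in [1, Section VI], we bound the minimum over pairs by the average. Since $\sum_{v<w}(a_v-a_w)^2=n-(\sum_ia_i)^2$, this gives

$$E\le E^*:=\frac{\Delta^2}{4\sigma^2(n-1)}.$$

Equality holds when $p_{\boldsymbol A}$ is uniform on the permutations of a unit vector whose entries sum to zero. This recovers the optimal exponent found in [1].

Moreover, $(a_v-a_w)^2\le2$ gives $c\le(n-1)E^*$. By (III.2), for every $m$, every choice of sensing vectors and every decision function,

$$\mathbb P_{err}\ge\frac1{4m}\,e^{-(m+n-1)E^*}.$$

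## V. Conclusion

The error exponents of compressed hypothesis testing follow from the two sides of (I.1). The left side, applied to $m$ measurements, gives the classical upper bound on the error probability. The right side, applied to the same measurements with one of them repeated, gives the matching lower bound. The argument relies on the product form of the likelihoods, so it does not address sensing vectors chosen adaptively from earlier observations.

## Appendix: Existence of a Balancing Value

This standard calculation, which also appears in [1], shows when Definition III.4 applies as written. The proofs above do not use it.

Suppose that $p_v(\cdot|\boldsymbol a)$ and $p_w(\cdot|\boldsymbol a)$ are positive on the same set, for each of the finitely many sensing vectors in use. The continuous function $\psi(\lambda)=\mathbb E_{\boldsymbol A}\log z_{\boldsymbol A}(\lambda)$ is nonpositive and vanishes at $0$ and $1$. It therefore has a minimizer in $(0,1)$.

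For $\delta\le\lambda\le1-\delta$ and $x,y>0$, we have $x^\lambda y^{1-\lambda}|\log(x/y)|\le(x+y)/\delta$. So we may differentiate under the integral on $(0,1)$:

$$\psi'(\lambda)=\mathbb E_{\boldsymbol A}\int r_\lambda\log\frac{p_v}{p_w}=\mathbb E_{\boldsymbol A}D(r_\lambda\|p_w)-\mathbb E_{\boldsymbol A}D(r_\lambda\|p_v).$$

Every interior minimizer is thus a balancing value.
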